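# A Law of Diminishing Returns for Best Subset of Groups Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model size in best subset of groups selection is often chosen by golden-section search, which presumes that an information criterion is unimodal in the size. We ask what shapes the loss can take as a function of the size. If the sparse eigenvalues of the design lie in $[a,b]$, then for every response no step of the best-subset path gains more than $4/(\sqrt a+\sqrt{a+b}-\sqrt b)^4$ times any earlier step. This constant is optimal for every range $[1-\delta,1+\delta]$. Conversely, every sequence of gains in $[1,1+c\delta]$ occurs exactly, for an absolute constant $c$. Greedy paths obey no such law: their gains can grow polynomially over $k$ steps, with optimal exponent $1-\sqrt a$. For groups of equal size, we deduce the sharp signal strength for unimodality and a bisection that certifies the global minimum. We also prove that golden-section splicing is consistent on nearly orthogonal designs.

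## 1 Introduction

We work with the group linear model
$$y=\sum_{j=1}^J X_j\beta_j^*+\varepsilon ,$$
where $y\in\mathbb R^n$ and the blocks $X_j\in\mathbb R^{n\times p_j}$ partition the $p$ columns of $X$. For a model size $T$, best subset of groups selection (BSGS) computes
$$R_T=\min\Big\{\tfrac1n\|y-X\beta\|^2:\ \beta\text{ has at most }T\text{ nonzero groups}\Big\}.$$
We call $(R_T)$ the *path* and $\Delta_T=R_{T-1}-R_T$ the *gain* of step $T$.

Zhang, Zhu, Zhu and Wang (2021) approximate BSGS by a group-splicing algorithm, GSplicing, and choose $T$ with a group information criterion (GIC). Their sequential algorithm, SGSplicing, tries every size and comes with a consistency theorem. They also display a simulated GIC path that is unimodal. On that basis they propose GGSplicing, which uses the golden-section search of Kiefer (1953) and needs only logarithmically many fits. They give no theorem for it. A golden-section rule for the size also appears in Wen et al. (2020).

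For an orthogonal design the gains decrease, so the path is convex. Correlation can destroy convexity. This raises our question: **by how much can a later gain exceed an earlier one, and when is the GIC path unimodal?**

Three lines of work are close to it. The first studies exchange algorithms at a fixed size (Jain et al., 2011; Axiotis and Sviridenko, 2020; Zhu et al., 2024), or the global minimizer of a criterion (Shen et al., 2013; Wahl, 2014; Zhu et al., 2020; Zhang, Liu and Yang, 2026). The second compares the constrained and penalized problems. The penalized problem reaches only the sizes on the lower convex hull of the path (Soussen et al., 2015; Nikolova, 2016), but this does not limit how nonconvex the path is.

The third, and closest, is approximate submodularity (Das and Kempe, 2011; Elenberg et al., 2018). With lower sparse eigenvalue $a$, it gives $\Delta_{T'}\le (T'/a)\Delta_T$ for $T<T'$, a factor that grows with the model size. We know of no earlier statement of a size-free bound, and of no converse.

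This paper contributes the following.

- We prove $\Delta_{T'}\le\Gamma\Delta_T$ for all $T<T'$, with an explicit $\Gamma$ that depends only on the spectrum bounds. For restricted isometry constant $\delta$ it equals $1+2\sqrt2\,\delta+O(\delta^2)$ and is optimal. Inside a band of width proportional to $\delta$, the gains can be completely arbitrary.
- We find the optimal growth exponent of the gains along greedy paths. The size-free law therefore separates best subsets from forward selection.
- We determine the signal strength at which the GIC path becomes unimodal. In the sparse regime it is $1/a$ times the strength that exhaustive search needs. We also give a certified search and a consistency theorem for GGSplicing.

### 1.1 Organization

Section 2 compares two least-squares fits and describes the searches. Section 3 states the theorems, Section 4 evaluates their constants, and Section 5 concludes. Appendix A contains the complete proofs.

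### 1.2 Notations

Let $G=X^\top X/n$. Groups are orthonormalized, so the diagonal blocks of $G$ are identity matrices. For a set $A$ of groups, $\beta^A$ is the least-squares fit supported on $A$, and
$$R(A)=\|y-X\beta^A\|^2/n,\qquad E(A)=R(\emptyset)-R(A),\qquad d^A=X^\top(y-X\beta^A)/n .$$
The vector $d^A$ vanishes on $A$. Subscripts restrict a vector or matrix to groups. The largest size considered is $N\le J$. The true set of groups is $A^*$, with size $s$ and minimum signal $\vartheta=\min_{j\in A^*}\|\beta_j^*\|^2$. We write $\tau=(\sqrt5-1)/2$, and $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

## 2 Methodology

We assume throughout the group sparse Riesz condition.

**(C1)** For $|A|\le 2N$, the eigenvalues of $G_A$ lie in $[a,b]$, where $0<a\le1\le b$.

### 2.1 Comparing two fits

The forward and backward sacrifices of Zhang et al. (2021, Lemma 2) bound the gains from opposite sides. Such one-step bounds also drive the forward-backward analysis of T. Zhang (2011).

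**Lemma 1.** *If $A$ is a best subset of size $T$, then $\|d^A_j\|^2\le\Delta_{T+1}$ for $j\notin A$, and $\|\beta^A_i\|^2\ge\Delta_T$ for $i\in A$.*

Best subsets of different sizes need not be nested. The next lemma links their sacrifices anyway. Define
$$\Gamma=\Gamma(a,b)=\frac{4}{(\sqrt a+\sqrt{a+b}-\sqrt b)^4},\qquad 1\le\Gamma\le \frac4{a^2}.$$

**Lemma 2.** *If $|A|,|B|\le N$ and $R(B)\le R(A)$, then*
$$\|\beta^B_{B\setminus A}\|^2\le\Gamma\,\|d^A_{B\setminus A}\|^2 .$$

### 2.2 Searching for the model size

Whenever GIC is discussed, all groups have a common size $K$ and $R_N>0$. Up to an additive constant, the criterion of Zhang et al. (2021) is then
$$\mathrm{GIC}(T)=n\log R_T+n\gamma T,\qquad \gamma=\frac{K\log J\log\log n}{n}.$$

We use golden-section search in its exact integer form, Fibonacci search. Start from the open bracket $(l,l+F_r)$, with $l=0$ and the least $r$ such that $F_r>N$. Put $\mathrm{GIC}(T)=\infty$ for $T>N$. While $r\ge4$, compare
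$$T_1=l+F_{r-2},\qquad T_2=l+F_{r-1}.$$
Keep $(l,T_2)$ if $\mathrm{GIC}(T_1)\le\mathrm{GIC}(T_2)$, and keep $(T_1,l+F_r)$ otherwise. Then decrease $r$ by one. Return the last remaining integer. By GGSplicing we mean this search with $R_T$ replaced by the residual mean square of a GSplicing fit.

A different search needs no unimodality. Put
$$u_T=R_{T-1}/\Delta_T\in(1,\infty],\qquad u^*=1/(1-e^{-\gamma}).$$
GIC falls at step $T$ exactly when $u_T<u^*$.

**Lemma 3.** *For $1\le T<T'\le N$, we have $u_T\le\Gamma(u_{T'}+T'-T)$.*

Call step $T$ *descending* if $\Gamma(u_T+T)<u^*$, and *ascending* if $u_T>\Gamma(u^*+N)$. By convention, step $0$ is only descending and step $N+1$ is only ascending. By Lemma 3, GIC falls at every step up to a descending one, and rises at every step from an ascending one onward.

> **Algorithm 1: Certified bisection**
>
> **Input:** $X$, $y$, $N$, and $\Gamma$ (or any upper bound for it).
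>
> 1. By bisection, find $T_-$ such that step $T_-$ is descending and step $T_-+1$ is not.
> 2. By bisection, find $T_+$ such that step $T_++1$ is ascending and step $T_+$ is not.
>
> **Output:** a minimizer of GIC over $\{T_-,\dots,T_+\}$.

The algorithm uses exact fits, such as those of an integer programming solver (Hazimeh et al., 2021). Its purpose is to reduce their number.

## 3 Theoretical properties

The results on paths are deterministic. The statistical results let $n\to\infty$ with $a$ and $b$ fixed, and use two more conditions.

**(C2)** The errors are i.i.d. with mean zero and variance $\sigma^2>0$. For a fixed $c$ and all $t$, $\mathbb E e^{t\varepsilon_1}\le e^{c\sigma^2t^2/2}$.

**(C3)** $1\le s\le N$, $J\to\infty$, and $N(K+\log J)=o(n)$.

### 3.1 Path properties

Theorems 1–3 allow arbitrary group sizes. In their constructions, the spectrum bounds hold for the entire Gram matrix.

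#### 3.1.1 Best-subset paths

**Theorem 1.**

*(i) Under (C1), every response $y$ satisfies*
$$\Delta_{T'}\le\Gamma(a,b)\,\Delta_T\qquad(1\le T<T'\le N).$$

*(ii) Let $a<1<b$ and $ab<\Gamma(a,b)$. This includes every pair $a=1-\delta$, $b=1+\delta$ with $0<\delta<1$. For each $\Gamma'<\Gamma(a,b)$ there are data with Gram spectrum in $[a,b]$ such that $\Delta_{T+1}>\Gamma'\Delta_T$ for some $T$.*

**Proof sketch.** Part (i) combines Lemmas 1 and 2. For part (ii), we turn the equality case of Lemma 2 into two large, disjoint, competing models. The gain jumps where the optimum switches between them.

In particular, a small gain can never be followed by a much larger one, however far the path is continued. Small oscillations, on the other hand, are unrestricted.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For any $\delta\in(0,1)$, any $N$, and any numbers*
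$$\Delta_1,\dots,\Delta_N\in[1,\,1+c_0\delta],$$
*there are data with Gram spectrum in $[1-\delta,1+\delta]$ whose first $N$ best-subset gains are exactly these numbers. The number of groups is $J=O(N^2)$ and depends only on $N$.*

**Proof sketch.** We encode each size by a branch of a tree of blocks of variables. Weak correlations penalize every other subset in proportion to its distance from a branch. The response can then be tuned block by block.

The width $c_0\delta$ does not shrink with $N$, and Theorem 1 shows that its order is optimal as $\delta\to0$.

**Corollary 1.** *Fix $\delta$, $N$ and $K$, take $J$ as in Theorem 2, and let $n$ be large. Every sequence $w_0,\dots,w_N$ with $|w_T-w_{T-1}|\le c_0\delta n\gamma/5$ is the GIC path of data with Gram spectrum in $[1-\delta,1+\delta]$. Hence a deterministic search that sees only GIC values and always finds a minimizer needs at least $N$ evaluations in the worst case.*

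So no positive isometry constant, however small, guarantees unimodality by itself.

#### 3.1.2 Greedy paths

Call $\emptyset=A_0\subset A_1\subset\cdots$ a *greedy path* if each step adds one group and
$$\tilde\Delta_T:=R(A_{T-1})-R(A_T)\ge\max_j\|d_j^{A_{T-1}}\|^2 .$$
Group orthogonal matching pursuit (GOMP; Eldar et al., 2010) and forward stepwise regression both produce greedy paths.

**Theorem 3.**

*(i) Under (C1), there is $C_a$ depending only on $a$ such that every greedy path satisfies*
$$\tilde\Delta_{T+k-1}\le C_a\,k^{1-\sqrt a}\,\tilde\Delta_T\qquad(T+k-1\le N).$$

*(ii) Let $a<1<b$ and $0<\mu<1-\sqrt a$. There is $c>0$ such that, for every $k$, some data with Gram spectrum in $[a,b]$ give $\tilde\Delta_k\ge ck^\mu\tilde\Delta_1>0$ for both GOMP and forward stepwise regression.*

**Proof sketch.** The usual greedy recursion applies the eigenvalue bound to one residual and gives the exponent $1-a$. We apply it to a weighted sum of all residuals. A Cesàro matrix gives the matching example.

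SGSplicing coincides with GOMP when no exchange passes its positive threshold, which can be arranged by scaling $y$ down. Its computed path therefore obeys no size-free law either.

### 3.2 Statistical properties

Write $\lambda=\sigma^2\gamma$ for the penalty per group on the scale of $R_T$.

#### 3.2.1 Unimodality

**Theorem 4.** *Assume (C1)–(C3). Each conclusion below concerns the exact path and holds with probability tending to one.*

*(i) If*
$$\limsup\Big(\frac{\lambda}{a^2\vartheta}+\frac{s\gamma}{a}\Big)<1,$$
*then GIC strictly decreases on $\{0,\dots,s\}$ and strictly increases on $\{s,\dots,N\}$. The only best subset of size $s$ is $A^*$.*

*(ii) If $s\gamma\to0$ and $\limsup\lambda/(a\vartheta)<1$, then exhaustive minimization of GIC selects $A^*$.*

*Suppose further that $a<1<b$, $JK\le n$, $s\to\infty$ and $\liminf\vartheta/\lambda>0$.*

*(iii) If the expression in (i) has lower limit greater than $1$, then some models satisfying (C1), with minimum signal $\vartheta$, have $\mathrm{GIC}(0)<\mathrm{GIC}(1)<\mathrm{GIC}(2)$.*

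*(iv) If $s\gamma\to0$, $s=N=F_r-1$ and $\limsup a^2\vartheta/\lambda<\tau+\tau^2a$, then for some such models golden-section search discards $s$ at its first comparison.*

**Proof sketch.** Below $s$, some missed group has a large forward sacrifice. Above $s$, Lemma 2 keeps every individual gain at the noise level. The counterexamples use relevant groups that mask one another through negative correlation.

Part (ii) is a result of a familiar type, included for comparison. When $s\gamma\to0$, exhaustive search succeeds above $\vartheta=\lambda/a$, while the sharp threshold for unimodality is $\lambda/a^2$. The threshold for golden-section search lies between $(\tau+\tau^2a)\lambda/a^2$ and $\lambda/a^2$. Thus for every $a<1$ there are signals that exhaustive search recovers and golden-section search misses.

#### 3.2.2 Selection consistency of GGSplicing

GSplicing returns local solutions, so Theorem 4 does not apply to GGSplicing. We use only one property of its output at size $T$. Exchanging the selected group with the smallest coefficient norm for the unselected group with the largest $\|d_j\|$ lowers $R/2$ by at most a threshold $\pi_T$. This holds for every initial set and every maximum exchange size.

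**Theorem 5.** *Assume (C1)–(C3) and $b/a\le13/12$, which allows $\delta\le0.04$. If $s\gamma\to0$, $\lambda=o(\vartheta)$ and $\max_{T\le N}\pi_T=o(\vartheta)$, then GGSplicing returns $A^*$ with probability tending to one.*

**Proof sketch.** When the two trial sizes are on the same side of $s$, one is closer to $s$ by a constant factor. This margin exceeds the error of a local solution, so the computed path need not be unimodal.

Our design condition is stricter than the bound $\delta\le0.188$ that Zhang et al. (2021) give for SGSplicing. With $\pi_T$ of order $\lambda$, however, our signal condition drops the factor $N$ in theirs.

### 3.3 Computational properties

Let $W$ count the steps whose gain is comparable to the penalty:
$$W=\#\{1\le T\le N:\ u^*/\Gamma^2-T\le u_T\le\Gamma^2(u^*+2N)\}.$$

**Theorem 6.** *Under (C1), Algorithm 1 returns a global minimizer of GIC using at most $4\lceil\log_2(N+1)\rceil+W+1$ fits. If also (C2)–(C3) hold, $s\gamma\to0$ and $\lambda=o(\vartheta)$, then $W=0$ with probability tending to one.*

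By Corollary 1, the term $W$ cannot simply be removed.

## 4 Numerical values

We report no simulations. Table 1 evaluates our formulas at $a=1-\delta$, $b=1+\delta$. Its last three columns are the values of $\vartheta/\lambda$ from Theorem 4 when $s\gamma\to0$.

**Table 1.** Constants as functions of the isometry constant.

| $\delta$ | $\Gamma$ | Greedy exponent | Exhaustive search succeeds above | Golden section can fail below | Unimodal above |
|---|---|---|---|---|---|
| 0.1 | 1.34 | 0.051 | 1.11 | 1.19 | 1.23 |
| 0.188 | 1.77 | 0.099 | 1.23 | 1.41 | 1.52 |
| 0.5 | 6.19 | 0.293 | 2 | 3.24 | 4 |
| 0.8 | 54.8 | 0.553 | 5 | 17.4 | 25 |

## 5 Conclusion

Best-subset gains diminish up to a constant factor, and within a narrow band they can do anything. Unimodality of GIC therefore depends on the signal as well as the design. Lemma 3 supplies a certificate that remains valid when unimodality fails.

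Several points remain open. We have not proved that $\Gamma$ is optimal when $ab\ge\Gamma$. Theorem 2 covers a band of gains and does not characterize all paths. The golden-section threshold is determined only within a factor smaller than $1.62$, and the constant in Theorem 5 is not optimized. The GIC results assume equal group sizes.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

For every vector $w$,
$$\|y-X(\beta^A+w)\|^2/n=R(A)-2w^\top d^A+w^\top Gw.\tag{1}$$
Taking $w=d_j^A$ on group $j$ and zero elsewhere gives $R_{T+1}\le R_T-\|d_j^A\|^2$. Taking $w=-\beta_i^A$ on group $i$ gives $R_{T-1}\le R_T+\|\beta_i^A\|^2$. ∎

### A.2 Proof of Lemma 2

Put $M=B\setminus A$, $D=A\setminus B$ and $h=\beta^B-\beta^A$. Restrict all vectors and $G$ to $A\cup B$. The vector $v=Gh=d^A-d^B$ equals $d^A$ on $M$, equals $-d^B$ on $D$, and vanishes on $A\cap B$. Let $P=h_M^\top v_M$ and $Q=h_D^\top v_D$. By (1), any two fits satisfy
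$$q:=h^\top Gh=P+Q,\qquad R(A)-R(B)=P-Q.\tag{2}$$
The hypothesis therefore says $Q\le P$.

The standard relation $(bI-G)(G-aI)\succeq0$ gives
$$\|v\|^2+ab\|h\|^2\le(a+b)(P+Q).$$
Subtract $\|v_D\|^2+ab\|h_D\|^2\ge2\sqrt{ab}\,Q$, and put $\omega=a+b-\sqrt{ab}$. Then
$$\|v_M\|^2+ab\|h_M\|^2\le(a+b)P+(\sqrt b-\sqrt a)^2Q\le2\omega P\le2\omega\|h_M\|\|v_M\|.$$
Hence $\|h_M\|\le x\|v_M\|$, where $x$ is the larger root of
$$abx^2-2\omega x+1=0.\tag{3}$$
Since $\omega^2-ab=(a+b)(\sqrt b-\sqrt a)^2$,
$$x=\frac1{\omega-\sqrt{\omega^2-ab}}=\frac{2}{(\sqrt{a+b}-\sqrt b+\sqrt a)^2}=\sqrt\Gamma .\qquad∎$$

### A.3 Proof of Theorem 1(i) and Lemma 3

Let $A$ and $B$ be best subsets of sizes $T-1$ and $T'$. Then $R(B)\le R(A)$, and $M=B\setminus A$ is nonempty. Lemmas 1 and 2 give
$$|M|\Delta_{T'}\le\|\beta^B_M\|^2\le\Gamma\|d^A_M\|^2\le\Gamma|M|\Delta_T .$$
This proves Theorem 1(i). Lemma 3 is trivial if $u_{T'}=\infty$. Otherwise,
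$$R_{T-1}=u_{T'}\Delta_{T'}+\sum_{t=T}^{T'-1}\Delta_t\le\Gamma(u_{T'}+T'-T)\Delta_T .\qquad∎$$

### A.4 Auxiliary lemmas

**Lemma 4.** *Let $H\succ0$ be a $J\times J$ matrix with unit diagonal, let $z\in\mathbb R^J$, and let $R_0\ge z^\top H^{-1}z$. For any group sizes and $n>p$, there are data with $R(\emptyset)=R_0$ and*
$$E(A)=z_A^\top H_A^{-1}z_A .$$
*Every Gram eigenvalue is either $1$ or an eigenvalue of $H$.*

*Proof.* Give the first columns of the groups normalized Gram matrix $H$. In their span choose a response whose normalized inner products with them are $z$. Add an orthogonal component to reach $R_0$. Fill the groups with columns of norm $\sqrt n$ that are orthogonal to one another and to all these vectors. ∎

The deterministic constructions thus only need to specify $H$ and $z$. For the statistical results, write $\theta=\beta^{A^*}$ and $\zeta=d^{A^*}$.

**Lemma 5.** *Under (C1)–(C3), there is $\nu=C\sigma^2(K+\log J)/n$ such that, with probability tending to one,*
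$$\max_j\big\{\|\zeta_j\|^2,\ \|X_j^\top\varepsilon/n\|^2,\ a\|\theta_j-\beta_j^*\|^2\big\}\le\nu,\qquad R(A^*)=(1+o(1))\sigma^2 .$$
*Moreover, $\nu=o(\lambda)$ and $N\nu=o(\sigma^2)$.*

*Proof.* Each quantity in the maximum is $\|V\varepsilon\|^2$ for a fixed matrix of rank at most $K$ and norm at most $n^{-1/2}$. By Hsu et al. (2012), it exceeds $c\sigma^2(2K+3t)/n$ with probability at most $e^{-t}$. Take $t=2\log J$ and a union bound.

Next, $\|\varepsilon\|^2/(n\sigma^2)\to1$ in probability. The projection of $\varepsilon$ on the true groups has expected squared norm $\sigma^2sK=o(n\sigma^2)$. This gives the claim on $R(A^*)$. Finally, $\nu/\lambda=O(1/\log\log n)$, and $N\nu=o(\sigma^2)$ by (C3). ∎

All statistical arguments below take place on this event. We use the notation of (2) with $B=A^*$, and put $m=|M|$. Then
$$q\ge a\|h\|^2,\qquad |Q|\le\|h\|\sqrt{|D|\nu}.\tag{4}$$

**Lemma 6.** *Suppose $\liminf\vartheta/\lambda>0$. Uniformly over $|A|\le N$, we have $q\ge(1-o(1))am\vartheta$. Uniformly over $A\ne A^*$ with $|A|\le s$,*
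$$|Q|=o(q),\qquad R(A)-R(A^*)=(1+o(1))q,\qquad \|d_M^A\|^2\ge(1-o(1))aq .$$

*Proof.* Since $\nu=o(\vartheta)$, we have $\|h\|^2\ge\|\theta_M\|^2\ge(1-o(1))m\vartheta$. This gives the first claim. If $|A|\le s$, then $|D|\le m$, so (4) gives $|Q|=o(q)$. By (2), both $P$ and $P-Q$ equal $(1+o(1))q$. Finally,
$$\|d_M^A\|^2\ge P^2/\|h\|^2\ge aP^2/q .\qquad∎$$

### A.5 Proof of Theorem 1(ii)

By continuity, we may first shrink $[a,b]$ slightly. It then suffices to construct matrices with spectrum within $O(1/m)$ of $\{a,1,b\}$ whose gain ratios tend to $\Gamma$ as $m\to\infty$.

**A two-dimensional model.** Let $x=\sqrt\Gamma$, so $x>\max(1,\sqrt{ab})$. Define $h=(h_1,x)$ and $v=(v_1,1)$, with $h_1,v_1>0$ and
$$h_1^2=x/\sqrt{ab}>1,\qquad v_1^2=x\sqrt{ab}<x^2 .$$
By (3), the vectors $v-ah$ and $bh-v$ are orthogonal. Let $H_0$ be symmetric, with eigenvalue $b$ along the first and $a$ along the second. Their sum is $(b-a)h$, so $H_0h=v$. Put $\Omega=H_0-I$ and
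$$z=H_0(-h_1,0)^\top+(0,1)^\top=H_0(0,x)^\top-(v_1,0)^\top .$$

For $\Phi=\mathrm{diag}(\phi_1,\phi_2)$, define
$$\Psi(\phi_1,\phi_2)=z^\top\Phi(I+\Omega\Phi)^{-1}z .$$
On $[0,1]^2$ we have $\det(I+\Omega\Phi)=\det(I-\Phi+\Phi^{1/2}H_0\Phi^{1/2})>0$, so $\Psi$ is smooth near this square. Its partial derivatives are the squared entries of $(I+\Omega\Phi)^{-1}z$. Consequently,
$$\nabla\Psi(1,0)=(h_1^2,1),\qquad\nabla\Psi(0,1)=(v_1^2,x^2),$$
and $\Psi(0,1)-\Psi(1,0)=z^\top h=x-h_1v_1=0$.

Let $\psi(t)=\Psi(1-t,t)$. The difference $\psi(t)-\psi(0)$ is a ratio of polynomials of degree at most two, with positive denominator. It vanishes at $0$ and $1$, and $\psi'(0)=1-h_1^2<0$. So, for some $c>0$,
$$\psi(t)\le\psi(0)-ct(1-t)\qquad(0\le t\le1).\tag{5}$$

**The finite design.** Take a class $A$ of $m$ variables and a class $B$ of $m+2$ variables. Let $H$ have unit diagonal and entry $\Omega_{il}/m$ between distinct variables of classes $i$ and $l$. Its spectrum is within $O(1/m)$ of $\{a,1,b\}$. Give each variable of class $i$ the inner product $z_i$ with the response. By the normal equations, a subset with $k_i$ variables of class $i$ explains
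$$E(k_1,k_2)=m\,z^\top\Phi\big(I-\mathrm{diag}(\Omega)/m+\Omega\Phi\big)^{-1}z,\qquad\phi_i=k_i/m .$$
Both $E(A)$ and $E(B)$ equal $m\psi(0)+O(1)$. The first does not involve $z_2$, and the second is proportional to $z_2^2\neq0$. We can therefore change $z_2$ by $O(1/m)$ so that $E(B)-E(A)=1+x^2$.

Consider subsets of size $m+r$, with $r\in\{0,1,2\}$. Uniformly, $E(k_1,k_2)=m\psi(\min(k_2/m,1))+O(1)$. By (5), a best subset differs from $A$ or from $B$ in $O(1)$ variables. For bounded $i\ge0$, Taylor expansion gives
$$E(m-i,\,r+i)=E(A)+r-i(h_1^2-1)+o(1),$$
$$E(i,\,m+r-i)=E(B)-(2-r)x^2-i(x^2-v_1^2)+o(1).$$
The best value is therefore $E(A)+\max\{r,\ 1+(r-1)x^2\}+o(1)$. For $r=0,1,2$, this maximum is $0$, $1$ and $1+x^2$. Hence $\Delta_{m+1}\to1$ and $\Delta_{m+2}\to\Gamma$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

All constants in the proof of the theorem are absolute.

**A tree of blocks.** Each node $v$ carries its own block of $n_v$ variables, and the root carries none. Attach to the root a chain of nodes with sizes $1,2,\dots,2^{L-1}$, called the spine. From the $l$th spine node hang a complete four-ary tree of depth $l$. At depth $t$ of this tree, each set of four children has sizes $e2^{l-t}$, $e=1,2,3,4$.

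Let the *branch* $B_v$ be the union of the blocks from the root to $v$. The leaves of the $l$th hanging tree give branches of every integer size in $[2(2^l-1),5(2^l-1)]$. The first spine node gives size $1$. Choose the least $L$ with $5(2^L-1)\ge N$. Then every size up to $N$ occurs, and there are $J=O(4^L)=O(N^2)$ variables.

The tree has three further properties.

- Each node has at most five children. Sizes of siblings, and of adjacent nonroot nodes, differ by a factor at most $8$.
- The proper ancestors of a spine node $v$ have total size less than $n_v$.
- A downward chain starting at a nonspine node $v$ has total size at most $5n_v$.

**A quadratic penalty.** For a set $A$ of variables, let $x_v$ be the fraction of block $v$ that lies in $A$, with $x_{\rm root}=1$. Define
$$V(A)=\sum_{v\ne{\rm root}}n_vx_v\Big[(1-x_v)+(1-x_{{\rm parent}(v)})+\sum_{u\text{ sibling of }v}x_u\Big].$$
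This is nonnegative and vanishes on branches. Expanding it in indicator variables gives
$$V(A)=\sum_{i\in A}\ell_i+\sum_{i,j\in A}U_{ij},$$
where $U$ is symmetric with zero diagonal. By the first property, $|\ell_i|$ and $\sum_j|U_{ij}|$ are bounded. In particular, changing one variable changes $V$ by $O(1)$.

We claim that
$$\min_v|A\triangle B_v|\le C_1V(A).\tag{6}$$
First round each block to full or empty. This changes at most $2V(A)$ variables. Next, for each present spine node whose parent is absent, add all its ancestors. The number of added variables is at most the current value of $V$. Each operation multiplies $V$ by at most a constant. The present spine nodes now form an initial segment.

Call a present nonspine node *bad* if its parent is absent or one of its siblings is present. The bad nodes have total size at most the current $V$. From each present nonspine node, move upward until reaching a bad node, possibly the starting node, or the spine.

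The nodes leading to a given bad node $v$ form a chain, because a nonspine node that is not bad is the only present child of its parent. This chain has size at most $5n_v$. Delete all these chains. Any remaining nonspine nodes lead to the spine. Since none has a present sibling, they form one chain attached to the last present spine node. What remains is a branch, which proves (6).

**The design.** Let $\eta=c_1\delta$ for a small $c_1$. Put
$$H=I+\eta U,\qquad z_i=(1-\eta\ell_i+\xi_i)^{1/2},$$
where $|\xi_i|\le\eta$ will be chosen below. The spectrum of $H$ lies in $[1-\delta,1+\delta]$.

The Neumann series in the maximum row-sum norm shows that every entry of $H_A^{-1}z_A$ is $1+O(\eta)$. For $i\notin A$, it follows that
$$E(A\cup\{i\})-E(A)=\frac{(z_i-H_{iA}H_A^{-1}z_A)^2}{1-H_{iA}H_A^{-1}H_{Ai}}=1+\xi_i-\eta\Big(\ell_i+2\sum_{j\in A}U_{ij}\Big)+O(\eta^2).$$
Thus $Z(A)=E(A)-|A|+\eta V(A)$ satisfies
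$$|Z(A\cup\{i\})-Z(A)-\xi_i|\le C_2\eta^2.\tag{7}$$

Let $\epsilon=c_0\delta$. Set $\Delta_t=1$ for $t>N$, and define $\varphi(T)=\sum_{t\le T}(\Delta_t-1)$. The increments of $\varphi$ lie in $[0,\epsilon]$. We may assume $C_1\ge1$. Choose $c_1$ and then $c_0$ so that
$$2\epsilon+2C_2\eta^2\le\eta/C_1 .$$

Working downward from the root, choose $\xi$ constant on each block so that $Z(B_v)=\varphi(|B_v|)$. This is possible by (7) and the intermediate value theorem, and it forces $|\xi_i|\le\epsilon+C_2\eta^2$. Later choices do not affect $Z(B_v)$.

Now take any $A$, let $B$ be a nearest branch, and put $k=|A\triangle B|$. By (6) and (7),
$$E(A)-|A|-\varphi(|A|)=Z(A)-\varphi(|A|)-\eta V(A)\le(2\epsilon+2C_2\eta^2)k-\eta k/C_1\le0 .$$
Branches attain equality. Hence $\max_{|A|=T}E(A)=\sum_{t\le T}\Delta_t$ for all $T\le N$. This proves Theorem 2.

**The corollary.** Put $R_T=R_0\exp\{(w_T-w_0)/n-\gamma T\}$. As $n\to\infty$ we have $\gamma\to0$, and
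$$\left|\frac{R_{T-1}-R_T}{R_0\gamma}-1\right|\le\epsilon/5+o(1).$$
Choose $R_0$ so that the smallest gain is $1$. For large $n$, all gains lie in $[1,1+\epsilon]$, and $R_0$ is large enough for Lemma 4. Theorem 2 then gives $\mathrm{GIC}(T)=w_T+\text{constant}$. Rescaling $y$ removes the constant.

Run a search on a constant GIC path. If it leaves two sizes unevaluated, one of them is not its output. Lowering $w$ slightly at that size makes the search wrong. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Number the $k$ steps backward. For $l=k,\dots,1$, let $A^{(l)}$ be the set before step $l$, let $j_l$ be the group added, and let $e_l^2$ be the gain, with $e_l\ge0$. Let $A^{(0)}$ be the final set. We must bound $e_1/e_k$, and may assume $e_1>0$ and $k\ge2$.

Put $r_l=X(\beta^{A^{(0)}}-\beta^{A^{(l)}})/\sqrt n$. The increments $r_l-r_{l-1}$ are orthogonal, with norms $e_l$. For $j\in A^{(0)}$,
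$$X_j^\top r_l/\sqrt n=d_j^{A^{(l)}}.$$
This vector vanishes unless $j\in\{j_1,\dots,j_l\}$, and its norm is at most $e_l$.

Every $w$ in the span of $X_{A^{(0)}}$ satisfies $a\|w\|^2\le\|X_{A^{(0)}}^\top w\|^2/n$. Taking $w=\sum_l\omega_lr_l$ with $\omega_l\ge0$ gives
$$a\sum_{l=1}^ke_l^2\Big(\sum_{i\ge l}\omega_i\Big)^2\le\sum_{l=1}^k\Big(\sum_{i\ge l}\omega_ie_i\Big)^2.\tag{8}$$

First use a single nonzero weight. With $\rho_l=\sum_{i\le l}e_i^2$, this gives $a\rho_l\le le_l^2$. Thus every $e_l$ is positive and $\rho_{l-1}\le(1-a/l)\rho_l$. Iterating,
$$e_1^2\le2l^{-a}\rho_l\le(2/a)\,l^{1-a}e_l^2.\tag{9}$$

Now put $v_l=l^{-1/2}-(l+1)^{-1/2}$ for $l<k$, and $v_k=k^{-1/2}$. Choose
$$\omega_l=v_l/e_l,\qquad S_l=\sum_{i\ge l}\omega_i,\qquad x_l=\omega_l/S_l .$$
With $\mathcal H=\sum_{l\le k}1/l$, inequality (8) becomes $\sum_lv_l^2/x_l^2\le\mathcal H/a$. Since $v_l\ge(l+1)^{-3/2}/2$, Hölder's inequality gives
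$$\sum_{l<k}x_l\ge\frac{\big(\sum_{l<k}v_l^{2/3}\big)^{3/2}}{\big(\sum_{l<k}v_l^2/x_l^2\big)^{1/2}}\ge\frac{\sqrt a}{2}\frac{(\mathcal H-1)^{3/2}}{\mathcal H^{1/2}}\ge\frac{\sqrt a}{2}\Big(\log k-\frac32\Big).$$
As $S_{l+1}=(1-x_l)S_l$, we obtain
$$k^{-1/2}/e_k=S_k\le3k^{-\sqrt a/2}S_1 .$$
By (9),
$$e_1S_1\le\sqrt{2/a}\,\Big(1+\tfrac12\sum_{l\ge1}l^{-1-a/2}\Big),$$
which depends only on $a$. Combining the last two displays proves (i).

**Lower bound.** Let $\alpha=\mu/2$. Take orthonormal vectors $q_l$ for $l_0<l\le L=l_0+k$, where $l_0$ is a large constant. Define unit vectors
$$\mathbf x_l=c_lq_l-\alpha\sum_{i=l+1}^L\frac{q_i}{i},\qquad c_l=\Big(1-\alpha^2\sum_{i=l+1}^Li^{-2}\Big)^{1/2}.$$

Let $\mathcal C$ be the Cesàro matrix, with $\mathcal C_{il}=1/i$ for $l\le i$ and zero otherwise. Direct multiplication gives $(I-\mathcal C)(I-\mathcal C)^\top=\mathrm{diag}(1-1/i)$, so $\|I-\mathcal C\|\le1$ (Brown et al., 1965). Up to a diagonal matrix of norm $O(1/l_0)$, the matrix of the $\mathbf x_l$ is a principal submatrix of $(1-\alpha)I+\alpha(I-\mathcal C)$. Its singular values therefore lie in
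$$[\,1-\mu-O(1/l_0),\ 1+O(1/l_0)\,].$$
For large $l_0$, this interval is inside $[\sqrt a,\sqrt b]$.

Take the response $\sum_le_lq_l$, where $e_L=1$ and
$$c_{l-1}e_{l-1}=c_le_l+\alpha e_l/l-\epsilon ,$$
with $\epsilon>0$ sufficiently small for the given $k$. Suppose that $\mathbf x_L,\dots,\mathbf x_{l+1}$ have been selected. The residual is $\sum_{i\le l}e_iq_i$. For $j\le l$, its inner product with $\mathbf x_j$ is
$$c_je_j-\alpha\sum_{j<i\le l}e_i/i=c_le_l-(l-j)\epsilon>0 .$$
All remaining columns have the same norm $c_l$ after the selected ones are projected out. Both algorithms therefore select $\mathbf x_l$ next, with gain $e_l^2$.

At $\epsilon=0$, the recursion gives $c_{l-1}e_{l-1}\ge(1+\alpha/l)c_le_l$. Hence $e_{l_0+1}\ge c'k^\alpha$ for small $\epsilon$, with $c'>0$ independent of $k$. Lemma 4 completes the proof. ∎

### A.8 Proof of Theorem 4

**Parts (i) and (ii).** By Lemma 6, $A^*$ is the only best subset of size $s$.

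For $T>s$, apply Lemma 2 to $A^*$ and a best subset of size $T$. Lemmas 1 and 5 give
$$\Delta_T\le\Gamma\nu,\qquad R_T\ge R(A^*)-N\Gamma\nu=(1-o(1))\sigma^2.\tag{10}$$
Thus $\log(R_{T-1}/R_T)\le\Delta_T/R_T=o(\gamma)$, and GIC rises at every step after $s$.

For $T\le s$, let $A$ be a best subset of size $T-1$. Lemmas 1 and 6 give $\Delta_T\ge(1-o(1))aq/m$ and $R_{T-1}=(1+o(1))(\sigma^2+q)$. Therefore
$$u_T\le(1+o(1))\Big(\frac{\sigma^2m}{aq}+\frac ma\Big)\le(1+o(1))\Big(\frac{\sigma^2}{a^2\vartheta}+\frac sa\Big).\tag{11}$$
Under the hypothesis of (i), this is less than $1/\gamma\le u^*$. This proves (i).

For (ii), a set of size $s-k$ misses at least $k$ relevant groups. By Lemma 6, there is $\eta>0$ such that
$$R_{s-k}/R_s\ge1+(1+\eta)k\gamma\qquad(1\le k\le s).$$
The right side exceeds $e^{k\gamma}$ because $s\gamma\to0$. Together with (10), this proves (ii).

**Parts (iii) and (iv).** Give each relevant group the coefficient $\sqrt\vartheta$ on its first column and zero elsewhere. Choose a cluster of $k$ relevant groups whose first columns have pairwise correlation $-\rho$, with $\rho=(1-a)/(k-1)$. All other pairs of columns are orthogonal. The Gram eigenvalues belong to $\{a,1,1+\rho\}$, so (C1) holds for large $k$.

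Without noise, $t$ cluster groups explain
$$\frac{ta^2\vartheta}{1-\rho(t-1)}.$$
The increments of this function are at most $\vartheta a(1+\rho)/(a+\rho)\le\vartheta$. So it is optimal to take the $s-k$ other relevant groups first. Let $\bar E_T$ be the resulting noiseless optimum. For $T\le s$, it is at least $Ta^2\vartheta$.

Noise changes $\sqrt{E(A)}$ by at most $\sqrt{|A|\nu/a}$. Hence, uniformly over $1\le T\le s$,
$$R_0-R_T=(1+o(1))\bar E_T,\qquad R_0=(1+o(1))(\sigma^2+\bar E_s).$$

For (iii), take $k=s$. Then $\Delta_1$ and $\Delta_2$ equal $(1+o(1))a^2\vartheta$, while $R_0$, $R_1$ and $R_2$ equal $(1+o(1))(\sigma^2+as\vartheta)$. For $T=1,2$,
$$\log\frac{R_{T-1}}{R_T}=(1+o(1))\Big(\frac{\sigma^2}{a^2\vartheta}+\frac sa\Big)^{-1}<\gamma .$$

For (iv), let $T_1,T_2$ be the first trial sizes and take $k=s-T_1$. Then $(T_2-T_1)/k\to\tau^2$ and $s\vartheta=o(\sigma^2)$. Since $1-(1-a)\tau^2=\tau+\tau^2a$,
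$$\log\frac{R_{T_1}}{R_{T_2}}=(1+o(1))\frac{(T_2-T_1)a^2\vartheta}{\sigma^2(\tau+\tau^2a)}<(T_2-T_1)\gamma .$$
The search keeps $(0,T_2)$, which does not contain $s$. ∎

### A.9 Proof of Theorem 5

Put $\kappa=b/a$, and let $A$ be any GSplicing output of size $T$. We start from the usual single-exchange estimate (compare Jain et al., 2011; Axiotis and Sviridenko, 2020). In (1), remove the smallest selected group and give the proposed group $j$ the coefficient $d_j^A/b$. The stopping property yields
$$\max_j\|d_j^A\|\le b\min_{i\in A}\|\beta_i^A\|+\sqrt{2b\pi_T}.$$

Let $B'$ consist of the $\min(T,s)$ largest groups of $\theta$, and let $t$ be the part of $\theta$ outside $B'$. Recall that $h=\theta-\beta^A$. Put $h'=h-t$ and $q'=h'^\top Gh'$. We have $|B'\setminus A|\le|A\setminus B'|$. Also, $h'=\theta$ on $B'\setminus A$ and $h'=-\beta^A$ on $A\setminus B'$. Using $\pi_T=o(\vartheta)$,
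$$2h'^\top d^A\le2b\|h'_{B'\setminus A}\|\|h'_{A\setminus B'}\|+o(1)\|h'\|^2\le(\kappa+o(1))q'.\tag{12}$$

**Sizes $T\ge s$.** Here $t=0$, so (12) says $2P\le(\kappa+o(1))q$. Since $\kappa<2$, (2) and (4) give $q\le C|D|\nu$. Now $|D|=T-s+m$, and $m\nu\le o(1)q$ by Lemma 6. Hence $q=O((T-s)\nu)$, and
$$|R(A)-R(A^*)|=|q-2Q|=O((T-s)\nu).\tag{13}$$
For $T=s$ we get $q=0$, so $A=A^*$.

**Sizes $T=s-k<s$.** Let $S_k=\|t\|^2$, the sum of the $k$ smallest values of $\|\theta_j\|^2$ over $A^*$. Put $q''=t^\top Gt\le bS_k$. We have
$$q+q'-q''=2h'^\top Gh=2h'^\top d^A+2Q .$$
Combine this with (12), $Q=o(q)$ and $\sqrt{q'}\le\sqrt q+\sqrt{q''}$ to get
$$q-q''\le(\kappa-1+o(1))(\sqrt q+\sqrt{q''})^2 .$$
Divide by $\sqrt q+\sqrt{q''}$ and rearrange. Since also $m\ge k$,
$$aS_k\le q\le(1+o(1))\Big(\frac{\kappa}{2-\kappa}\Big)^2bS_k.\tag{14}$$

**The search.** We show that $s$ stays in the bracket. This is automatic if $T_1<s<T_2$.

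Suppose $s\le T_1$. If $T_2>N$, the left bracket is kept. Otherwise,
$$T_2-s\le F_{r-1}\le3F_{r-3}=3(T_2-T_1).$$
By (13), the logarithms of the two losses differ by $o((T_2-T_1)\gamma)$. So the left bracket is again kept.

Suppose $s\ge T_2$. Put $k_i=s-T_i$, and let $q_i$ be the value of $q$ at size $T_i$. The identity $F_{r-2}-\tau F_{r-1}=(-\tau)^{r-1}$ gives
$$\frac{k_2}{k_1}\le\frac{F_{r-2}-1}{F_{r-1}-1}\le\tau .$$
Thus $S_{k_2}\le\tau S_{k_1}$. For $\kappa\le13/12$ we have $\tau\kappa^3/(2-\kappa)^2<0.936$. By (14), $q_2\le0.94q_1$, and this also holds when $k_2=0$.

By Lemma 6, the logarithm of the loss falls between $T_1$ and $T_2$ by at least
$$\frac{0.04\,q_1}{\sigma^2+q_1}\ge c\min\{1,\ k_1\vartheta/\sigma^2\}.$$
This exceeds $k_1\gamma\ge(T_2-T_1)\gamma$, because $s\gamma\to0$ and $\lambda=o(\vartheta)$. So the right bracket is kept. The search ends at $s$, where GSplicing returns $A^*$. ∎

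### A.10 Proof of Theorem 6

By Lemma 3, GIC strictly decreases on $\{0,\dots,T_-\}$ and strictly increases on $\{T_+,\dots,N\}$. Thus $T_-\le T_+$, and every minimizer lies between them. Each bisection maintains endpoints with opposite test outcomes, so it needs no monotonicity. It uses at most $\lceil\log_2(N+1)\rceil$ tests, with two fits per test.

Let $T_-<T\le T_+$. Step $T_-+1$ is not descending and step $T_+$ is not ascending. Lemma 3 therefore gives
$$u^*\le\Gamma(u_{T_-+1}+T_-+1)\le\Gamma^2(u_T+T),$$
$$u_T\le\Gamma(u_{T_+}+N)\le\Gamma^2(u^*+2N).$$
Hence $T_+-T_-\le W$, which proves the bound on the number of fits.

For the last claim, note that $1/\gamma\le u^*\le1+1/\gamma$. For $T\le s$, (11) gives $u_T+T=o(u^*)$. For $T>s$, (10) gives $u_T\ge\sigma^2/(2\Gamma\nu)$, which is of larger order than $u^*+N$. Therefore $W=0$. ∎
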